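# Turning Mutual Information into Accuracy: Polynomial-Time Class Combination along the Accuracy–Resolution Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Combining ambiguous labels raises the accuracy of a classifier and lowers its resolution. The information-theoretic classification accuracy (ITCA) of Zhang, Chen, Zhang and Li scores this trade-off, but the searches proposed for it have a guarantee only under an idealized oracle. We give two polynomial-time search strategies with guarantees for every finite joint distribution of features and labels.

The first covers all accuracy levels. Suppose that the features carry at most $B$ nats about the label, and that some combination has resolution $R$ and accuracy $\alpha$. For any $\varepsilon>0$ we find one with resolution $R-\varepsilon(B-R)$, up to a logarithmic term, and accuracy $\Omega(\alpha^{1+1/\varepsilon})$. This worst-case exponent reaches the conjectured computational threshold of block models with many communities. For $\varepsilon\ge1$, any smaller exponent would cross that threshold.

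The second strategy approximates the gap between ITCA and the mutual information $I$ within a factor of five and an additive constant. Finally, for ordinal outcomes with a monotone likelihood ratio, we prove a converse to Fano's inequality: merging adjacent labels always achieves an ITCA of at least $I-\log(1+I)-2.4$. This is sharp up to the constant.

**Keywords:** multi-class classification, class label combination, mutual information, approximation algorithms, graph partitioning

## 1. Introduction

Outcome labels are often finer than the available features can support. Neighboring disease grades, age groups and cell types get confused, and practitioners respond by merging them. Zhang et al. (2022) made this an optimization problem. Their criterion, ITCA, rewards each correct prediction with the negative logarithm of the proportion of its combined class.

However, the best combination is hard to find. The number of candidates is a Bell number, and the proposed greedy and breadth-first searches merge two classes at a time. Their analysis assumes that any two labels are either identically distributed or perfectly distinguishable. Without that assumption, both searches can return an arbitrarily small fraction of the optimum (Section 3.1). It has also been unclear how the optimal ITCA compares with the information that the features hold about the label.

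We address both questions. Our searches need only one table of joint probabilities, such as a single probabilistic classifier supplies. Each search spreads every posterior distribution over the labels that are confusable with it, and then selects the classes by one linear program.

Three lines of research are related to this work. The first finds small sets with few outgoing edges in a graph. Building on Arora et al. (2010), Oveis Gharan and Trevisan (2012) and Kwok and Lau (2012) compete with a set of volume $k$ and conductance $\varphi$ by finding one of volume $O(k^{1+\varepsilon})$ and conductance $O(\sqrt{\varphi/\varepsilon})$. Steurer (2010) treats sets that keep only a small fraction of their edges, which corresponds to low accuracy. Relaxations that nearly preserve the volume lose logarithmic factors (Bansal et al., 2014; Anand et al., 2024).

The second line studies random graphs with many planted communities. Chin et al. (2025) showed that with more than $\sqrt n$ communities, efficient recovery is possible below the Kesten–Stigum bound, down to a new threshold. Carpentier et al. (2025) showed that low-degree polynomials fail below that threshold.

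The third line asks how much information survives discretization. Gács and Körner (1973) showed that mutual information cannot in general be turned into a common variable. Bhatt et al. (2021) study quantizers that preserve mutual information.

Our results differ from these in three ways. First, the accuracy exponent $1+1/\varepsilon$ goes below the exponent $2$ that Cheeger-type rounding incurs, and it reaches the planted threshold with no assumption on the input. Second, losses are measured against the information in the features, so the bounds do not deteriorate when labels are split into indistinguishable copies. Third, for ordinal outcomes we convert nearly all of the information into correctly predicted classes, which is more than preserving it.

Section 2 presents the searches and their guarantees. Section 3 compares them with local search and with the planted threshold. Section 4 treats ordinal outcomes, and Section 5 concludes. The main theorems are proved in the appendices.

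## 2. Method

### 2.1 Problem formulation

Let $(X,Y)$ take values in $\mathcal X\times[K_0]$, where $\mathcal X$ is finite. The input is its table of rational probabilities $\mu(x,y)$, with positive marginals $q_x$ and $p_y$. For example, a probabilistic classifier $\hat\eta$ evaluated at $n$ data points gives $\mu(j,y)=\hat\eta_y(X_j)/n$. All statements below concern the given table.

Logarithms are natural, $t_+=\max(t,0)$, and $\log_+t=(\log t)_+$. Define

$$\iota(x,y)=\log\frac{\mu(x,y)}{q_xp_y},\qquad \iota=\iota(X,Y),\qquad I=\mathbb E\,\iota .$$

A *rule* consists of a class combination $\pi:[K_0]\to[K]$, for any $K$, and a classifier $\phi:\mathcal X\to[K]$. For a rule, write

$$\bar p_k=\mathbb P(\pi(Y)=k),\quad \bar q_k=\mathbb P(\phi(X)=k),\quad C=\{\phi(X)=\pi(Y)\},\quad \rho=\log\frac1{\bar p_{\pi(Y)}}.$$

Its *accuracy at resolution $R$* and its ITCA are

$$\mathrm{ACC}_R=\mathbb P(C,\ \rho\ge R),\qquad \mathrm{ITCA}=\mathbb E[1_C\,\rho]=\int_0^\infty \mathrm{ACC}_R\,dR .$$

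Thus $\mathrm{ACC}_R$ counts the correct predictions of classes with proportion at most $e^{-R}$. The second quantity is the population-level ITCA of Zhang et al. (2022).

Let $\mathrm{ACC}^*_R$ and $\mathrm{ITCA}^*$ denote the maxima over all rules. They bound what exhaustive search could achieve with any classification algorithm. We call $R\mapsto\mathrm{ACC}_R^*$ the *accuracy–resolution frontier*. Lemma 6 shows that $\mathrm{ITCA}^*\le I+2/e$.

### 2.2 Search strategies

Let $\mathcal V$ be the disjoint union of $\mathcal X$ and $[K_0]$, and put $p_x=0$ for $x\in\mathcal X$. Every $c\in\mathcal X$ serves as a possible class *center*. A *soft assignment* $z$ gives each $v\in\mathcal V$ a probability vector $z_v$ on the centers.

Both searches end with the rounding of Kleinberg and Tardos (2002). Draw independent uniform pairs $(c_j,\theta_j)\in\mathcal X\times[0,1]$, and set $\sigma(v)=c_j$ for the first $j$ with $\theta_j<z_v(c_j)$.

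The first search uses the random walk on $\mathcal V$. Its operator is
$$(Wh)(x)=\mathbb E[h(Y)\mid X=x],\qquad (Wh)(y)=\mathbb E[h(X)\mid Y=y].$$

**Algorithm 1 (walk search).** Input: $\mu$, a target resolution $R'$, and a tolerance $\delta\in(0,1)$.

1. For each center $c$, let $g_c(y)=e^{\iota(c,y)}$ on labels and $g_c=0$ on features. Solve $h_c=g_c+(1-\delta)Wh_c$.
2. Put $L_c=\{y\in[K_0]:h_c(y)\ge e^{R'}/\delta\}$.
3. Find a soft assignment that maximizes
$$\sum_{x,y}\mu(x,y)\sum_{c:\,y\in L_c}\min\{z_x(c),z_y(c)\}.\tag{1}$$
4. Round $z$ to $\sigma$. The class of center $c$ is $\{y\in L_c:\sigma(y)=c\}$, and the remaining labels stay uncombined. At $x$, predict the class of center $\sigma(x)$.

The vectors $h_c$ are personalized PageRank vectors, as in Andersen et al. (2006), started from posterior distributions.

The second search replaces the walk by minimum cuts. For symmetric weights $w$ on $\mathcal V$ and disjoint sets $A,A'$, let $w(A,A')$ be the total weight between them. For a vector $b$, let $b(A)=\sum_{v\in A}b_v$.

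**Subroutine $\mathrm{Profile}(w,s)$.** Here $s$ is a probability vector on $\mathcal V$. Start with $T=\varnothing$, and repeat the following until $T=\mathcal V$.

1. For $v\notin T$ and $A\subseteq T^c$, put
$$b_v=s_v+\sum_{u\in T}w_{uv}h(u),\qquad D(A)=p(A)+w(A,T^c\setminus A).$$
2. Find a nonempty $A\subseteq T^c$ that maximizes $b(A)/D(A)$. Set $h$ equal to this ratio on $A$, and add $A$ to $T$.

**Algorithm 2 (cut search).** Input: $\mu$.

1. Give each feature–label pair the weight $w_{xy}=\mu(x,y)\,\iota(x,y)_++10^{-3}q_xp_y$. All other pairs have weight zero.
2. For each center $c$, compute $h_c=\mathrm{Profile}(w/4,s_c)$, where $s_c(y)=\mu(c,y)/q_c$ on labels and $s_c=0$ on features.
3. Find a soft assignment that minimizes
$$\sum_{x,y}w_{xy}\|z_x-z_y\|_1+\mathbb E\sum_c z_Y(c)\,\bigl(\iota_+-\log_+h_c(Y)\bigr)_+ .\tag{2}$$
4. Round $z$ to $\sigma$, and combine the labels that share a center. At $x$, predict the class of center $\sigma(x)$.

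In both algorithms, a prediction of an empty class is replaced by an arbitrary prediction. This cannot lower either criterion.

Problems (1) and (2) are linear programs. Each ratio in Profile is found by parametric minimum cut (Gallo et al., 1989). Each round divides by just one sum of input weights, so the numbers have polynomial length. Hence both searches run in expected polynomial time.

### 2.3 Theoretical guarantees

In the next two theorems, the performance of the output is averaged over the rounding. That performance can be evaluated, so the rounding may be repeated and the best outcome kept.

**Theorem 1 (the frontier).** *Let $\hat\alpha$ be the expected $\mathrm{ACC}_{R'}$ of the output of Algorithm 1. Let $\varepsilon>0$ and $R\le B$ be any numbers such that*

$$R'\le R-\varepsilon(B-R)-(2+\varepsilon)\log(1/\delta)$$

*and $\alpha:=\mathrm{ACC}^*_R-\mathbb P(\iota>B)-\delta>0$. Then*

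$$\hat\alpha\ \ge\ \tfrac14\,\alpha^{1+1/\varepsilon}-\delta,\tag{3}$$

$$1-\hat\alpha\ \le\ 2(1-\alpha)+2\sqrt{(1-\alpha)/\varepsilon}+2\delta .\tag{4}$$

The algorithm does not need to know $\varepsilon$, $R$ or $B$. The choice $B=\max\iota$ removes the term $\mathbb P(\iota>B)$, and it is at most $\log K_0$ for balanced labels. If $\iota$ is concentrated, $B$ can be taken close to $I$.

For example, suppose that $K_0$ balanced labels can be combined into $K_0^{0.9}$ balanced classes with accuracy $\alpha$. Taking $\varepsilon=4$ gives accuracy $\Omega(\alpha^{5/4})$ at resolution $\frac12\log K_0-O(\log(2/\alpha))$.

Bound (3) is the main new statement. Bound (4) extends the guarantee of Oveis Gharan and Trevisan (2012) and Kwok and Lau (2012) to entire combinations, with slack measured in information instead of volume.

The next theorem concerns ITCA itself. It has no square-root loss, and it assumes nothing about the distribution of $\iota$.

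**Theorem 2 (the information gap).** *For every table, the expected ITCA of the output of Algorithm 2, denoted $\widehat{\mathrm{ITCA}}$, satisfies*

$$I-\widehat{\mathrm{ITCA}}\ \le\ 5\,(I-\mathrm{ITCA}^*)+11 .$$

In particular, if $I\to\infty$ and some rule turns all but $o(I)$ of the information into ITCA, then so does Algorithm 2.

## 3. Comparison studies

### 3.1 Local search can miss almost all of the optimum

The greedy and breadth-first searches of Zhang et al. (2022) start from the uncombined labels. They accept a merger of two classes only if it raises ITCA. We equip them with the Bayes classifier, which predicts the most probable combined class.

**Proposition 3.** *For each fixed integer $t\ge2$, there are tables of polynomial size with $K_0=n\to\infty$ on which both searches obtain $\mathrm{ITCA}=\frac3{t+2}\log n$, while Algorithm 2 obtains $\log n-O(\log\log n)$.*

*Proof.* Divide the labels into blocks of size $m$, where $t\log n\le m=O(\log n)$. Let $X$ be a uniformly random ordered $t$-tuple of distinct labels from a common block. Let $Y$ be its first entry with probability $3/(t+2)$, and each other entry with probability $1/(t+2)$. Without combination, ITCA equals $\frac3{t+2}\log n$.

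After two labels are merged, the Bayes classifier still predicts the class of the first entry. Only tuples that start with one of the two labels are affected. In units of $1/(t+2)$, their mean reward changes from $3\log n$ to at most
$$\Bigl(3+\frac{t-1}{m-1}\Bigr)\log\frac n2\le 3\log n+1-3\log2<3\log n .$$
So both searches stop at once.

Combining each block gives $\mathrm{ITCA}=\log(n/m)$. Also $\log(n/t)\le I\le\log n$. Theorem 2 now gives the last claim. ∎

### 3.2 The exponent matches the block-model threshold

Fix $\chi,\theta\in(0,1)$, and put $d=e^{\sqrt{\log n}}$ and $\lambda=d^{-\theta}$. Divide $n$ vertices into $n^\chi$ hidden communities of size $L=n^{1-\chi}$, up to rounding. Join each pair by a *noise edge* with probability $d/n$. Independently, join each pair within a community with probability $\lambda d/L$. Only a fraction $(1+o(1))\lambda$ of the edges lie within communities.

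We say that an algorithm *succeeds* if, with high probability, it returns at least $n$ edges of which a fraction $1-o(1)$ lie within communities.

We call an exponent $a>0$ *attainable at $\varepsilon$* if some polynomial-time algorithm does the following. Given a table, $R\le B=\max\iota$, and $0<\alpha\le\mathrm{ACC}^*_R$, it achieves accuracy $\Omega(\alpha^a)$ at resolution $R-\varepsilon(B-R)-O(\log(2/\alpha))$. Theorem 1, with $\delta$ a small multiple of $\alpha^{1+1/\varepsilon}$, shows that $1+1/\varepsilon$ is attainable.

**Proposition 4.** *If $a$ is attainable at $\varepsilon$, then a polynomial-time algorithm succeeds whenever $\chi>\varepsilon/(1+\varepsilon)$ and $\theta<1/a$.*

*Proof.* Let $(X,Y)$ be a uniformly random oriented edge. With high probability, all degrees are $(1+o(1))d$, and so $B\le\log n$. The communities give a rule with accuracy $(1+o(1))\lambda$ at resolution $\chi\log n-o(1)$.

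Put $\nu=(\chi-\varepsilon(1-\chi))/2>0$. The assumed algorithm, repeated if necessary, gives a rule with $\mathrm{ACC}_{\nu\log n}=\Omega(d^{-\theta a})$. Return the edges counted by this accuracy. Their number is $\Omega(nd^{1-\theta a})\gg n$, so it suffices to show that $O(n)$ of them are noise edges.

Each class of resolution at least $\nu\log n$ contains at most $2n^{1-\nu}$ labels. At most $n^{\nu/2}$ of these classes are predicted by more than $n^{1-\nu/2}$ features, and their labels meet $o(n)$ edges. For each of the others, its labels and the features that predict it form a set of at most $3n^{1-\nu/2}$ vertices. Every vertex lies in at most two such sets.

Let $b=\lceil5/\nu\rceil$. For large $n$ and $u\le3n^{1-\nu/2}$, the probability that some set of $u$ vertices spans $bu$ noise edges is at most
$$n^u(ud/n)^{bu}\le n^{-u}.$$
Summing over $u$, we find that with high probability at most $2bn+o(n)$ returned edges are noise. ∎

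Algorithm 1 therefore succeeds for every $\theta<\chi$. In this parametrization the Kesten–Stigum bound is $\theta=1/2$. For $\chi>1/2$, the threshold of Chin et al. (2025) is $\theta=\chi$.

If an exponent below $1+1/\varepsilon$ were attainable at some $\varepsilon\ge1$, Proposition 4 would give success for some $\theta>\chi>1/2$. This is evidence that (3) has the best exponent for $\varepsilon\ge1$. It is not an unconditional lower bound: hardness below the threshold is conjectural, and the low-degree results use a different formal notion of recovery.

## 4. Application to ordinal outcomes

Theorem 2 is strongest when the gap $I-\mathrm{ITCA}^*$ is small. We now show that this gap is at most logarithmic in the standard models for grades, ages and survival intervals.

A table has a *monotone likelihood ratio* if the features can be ordered so that
$$\mu(x,y)\,\mu(x',y')\ge\mu(x,y')\,\mu(x',y)\qquad\text{whenever }x<x',\ y<y'.$$
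This holds when $Y$ is obtained by thresholding a real score of $X$ plus independent log-concave noise (Karlin, 1968). The score, the thresholds and the feature distribution are arbitrary. Ordinal logistic and probit models are special cases.

**Theorem 5 (a converse to Fano's inequality).** *Suppose that the table has a monotone likelihood ratio. Then there are rules that merge only adjacent labels and have the following properties.*

*(a) For each $\epsilon\in(0,1]$, some such rule has error at most $\epsilon$ and entropy $H(\pi(Y))\ge I-\log(10/\epsilon)$.*

*(b) Some such rule has $\mathrm{ITCA}\ge I-\log(1+I)-2.4$.*

*Both bounds are sharp up to additive constants, even if arbitrary combinations are allowed.*

Fano's inequality says that predicting many classes requires much information. Part (a) gives the reverse: $I$ nats always support at least $\epsilon e^I/10$ classes at error $\epsilon$. Part (b) and Lemma 6 show that the optimal ITCA of such a model equals its mutual information up to a logarithmic term.

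## 5. Conclusion

The accuracy–resolution frontier of an arbitrary table can be approximated in polynomial time at every accuracy level. The gap between ITCA and the mutual information can be approximated within constants, and for monotone ordinal outcomes that gap is at most logarithmic.

We have not optimized the constants, run experiments, or analyzed the error of estimating the table. Two computational questions remain open here. One is whether the exponent in (3) can be improved for $\varepsilon<1$. The other is whether the square root in (4) can be removed when $\varepsilon$ is small.

## References

- Anand, A., Lee, E., Li, J., and Saranurak, T. (2024). Approximating small sparse cuts. arXiv:2403.08983.
- Andersen, R., Chung, F., and Lang, K. (2006). Local graph partitioning using PageRank vectors. *FOCS*.
- Arora, S., Barak, B., and Steurer, D. (2010). Subexponential algorithms for unique games and related problems. *FOCS*.
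- Bansal, N., et al. (2014). Min-max graph partitioning and small set expansion. *SIAM Journal on Computing*.
- Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. (2021). Information-distilling quantizers. *IEEE Transactions on Information Theory*.
- Carpentier, A., Giraud, C., and Verzelen, N. (2025). Phase transition for stochastic block model with more than $\sqrt n$ communities. Preprint.
- Chin, B., Mossel, E., Sohn, Y., and Wein, A. S. (2025). Stochastic block models with many communities and the Kesten–Stigum bound. *COLT*.
- Gács, P., and Körner, J. (1973). Common information is far less than mutual information. *Problems of Control and Information Theory*.
- Gallo, G., Grigoriadis, M. D., and Tarjan, R. E. (1989). A fast parametric maximum flow algorithm and applications. *SIAM Journal on Computing*.
- Huisken, G., and Ilmanen, T. (2001). The inverse mean curvature flow and the Riemannian Penrose inequality. *Journal of Differential Geometry*.
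- Karlin, S. (1968). *Total Positivity*. Stanford University Press.
- Kleinberg, J., and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*.
- Kwok, T. C., and Lau, L. C. (2012). Finding small sparse cuts by random walk. *APPROX–RANDOM*.
- Oveis Gharan, S., and Trevisan, L. (2012). Approximating the expansion profile and almost optimal local graph clustering. arXiv:1204.2021.
- Steurer, D. (2010). Subexponential algorithms for $d$-to-1 two-prover games and for certifying almost perfect expansion. Manuscript.
- Wang, D., Fountoulakis, K., Henzinger, M., Mahoney, M. W., and Rao, S. (2017). Capacity releasing diffusion for speed and locality. *ICML*.
- Zhang, C., Chen, Y. E., Zhang, S., and Li, J. J. (2022). Information-theoretic classification accuracy: a criterion that guides data-driven combination of ambiguous outcome labels in multi-class classification. *Journal of Machine Learning Research*; arXiv:2109.00582.

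## Appendix A. Two basic tools

We repeatedly use the elementary bound
$$\mathbb E\log_+\xi\le\mathbb E\xi/e\qquad\text{for }\xi\ge0.\tag{A.1}$$

**Lemma 6.** *For any rule, put $\Gamma=\mathbb E[1_{C^c}\iota_+]+\mathbb E[1_C(\iota-\rho)_+]$. Then*
$$0\le\Gamma\le I-\mathrm{ITCA}+2/e .$$

*Proof.* Since $\rho\ge0$,
$$\Gamma=\mathbb E(\iota_+-1_C\rho)_+=\mathbb E\iota_+-\mathrm{ITCA}+\mathbb E[1_C(\rho-\iota_+)_+].$$
We have $\mathbb Ee^{-\iota}\le1$ and $\mathbb E[1_Ce^{\rho-\iota}]\le\sum_k\bar q_k=1$. By (A.1), $\mathbb E\iota_+\le I+1/e$, and the last term of the display is at most $1/e$. ∎

**Lemma 7 (Kleinberg–Tardos rounding).** *Let $\omega_{uv}=\sum_c\min\{z_u(c),z_v(c)\}$. Then $\mathbb P(\sigma(v)=c)=z_v(c)$, and*
$$\mathbb P(\sigma(u)=\sigma(v)=c)\ge\frac{\min\{z_u(c),z_v(c)\}}{2-\omega_{uv}},\qquad \mathbb P(\sigma(u)\ne\sigma(v))\le\|z_u-z_v\|_1 .$$

*Proof.* The first pair accepted by $v$ is uniform on the region under the graph of $z_v$. The first pair accepted by $u$ or $v$ is uniform on the region under $\max(z_u,z_v)$, which has area $2-\omega_{uv}$. If that pair lies under $\min(z_u,z_v)$, both accept it. The last bound follows from $\|z_u-z_v\|_1=2(1-\omega_{uv})$. ∎

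## Appendix B. Properties of the walk search

We use an optimal rule to build a good feasible point of (1). Each vertex chooses among the centers of its own class, with probabilities proportional to a power of $h_c$. The normalizing constants depend on the unknown rule, but they cancel when an edge is traversed in both directions.

*Proof of Theorem 1.* We have $h_c=\sum_{t\ge0}(1-\delta)^tW^tg_c$. The operator $W$ preserves $\mathbb Eh(X)+\mathbb Eh(Y)$, and $\mathbb Eg_c(Y)=1$. Therefore
$$h_c\ge g_c,\qquad Wh_c\le\frac{h_c}{1-\delta},\qquad \mathbb Eh_c(Y)\le\frac1\delta .\tag{B.1}$$
By Markov's inequality, $p(L_c)\le e^{-R'}$.

Fix a rule that attains $\mathrm{ACC}_R^*$, and let $G=C\cap\{\rho\ge R,\ \iota\le B\}$. We regard $G$ as a set of pairs $(x,y)$ with $\mu(x,y)>0$. Then $(1-\delta)\mathbb P(G)\ge\alpha$.

Put $\beta=1/(1+\varepsilon)$. For a vertex $v$ that the rule places in class $k$, define
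$$z_v(c)=\frac{q_c\,1\{\phi(c)=k\}\,h_c(v)^\beta}{Z_v},$$
where $Z_v$ is the sum of the numerators. If $Z_v=0$, choose $z_v$ arbitrarily.

If $(x,y)\in G$, then (B.1) shows that $h_c(x)$ and $h_c(y)$ vanish together, and that both are positive for $c=x$. So $Z_x,Z_y>0$, and $z_x,z_y$ have the same support.

*Step 1: the assignments overlap on $G$.* For $(x,y)\in G$, with sums over this common support, put
$$A=\sum_cz_x(c)\frac{h_c(y)}{h_c(x)},\qquad A'=\sum_cz_y(c)\frac{h_c(x)}{h_c(y)}.$$
Conditioning on $X$ and using (B.1) gives $\mathbb E[1_GA]\le1/(1-\delta)$. Conditioning on $Y$ gives the same bound for $A'$.

Write $\omega=\omega_{xy}$. By Jensen's inequality and then Cauchy–Schwarz,
$$\Bigl(\frac{Z_x}{Z_y}\Bigr)^{1+\varepsilon}A=\sum_cz_y(c)\Bigl(\frac{z_x(c)}{z_y(c)}\Bigr)^{-\varepsilon}\ge\Bigl(\sum_c\sqrt{z_x(c)z_y(c)}\Bigr)^{-2\varepsilon}\ge\bigl(\omega(2-\omega)\bigr)^{-\varepsilon}.$$
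The same holds for $A'$ with $Z_x$ and $Z_y$ interchanged. Multiplying the two bounds removes the normalizers, so
$$\mathbb E\bigl[1_G\,(\omega(2-\omega))^{-\varepsilon}\bigr]\le\mathbb E\bigl[1_G\sqrt{AA'}\bigr]\le\frac1{1-\delta}.$$

The function $(\omega(2-\omega))^{-\varepsilon}$ is convex on $(0,1]$. Hence $\bar\omega=\mathbb E[\omega\mid G]$ satisfies $\bar\omega(2-\bar\omega)\ge\alpha^{1/\varepsilon}$, and
$$\mathbb E[1_G\,\omega]\ge\alpha\bigl(1-\sqrt{1-\alpha^{1/\varepsilon}}\bigr).\tag{B.2}$$

*Step 2: little mass falls outside the sets $L_c$.* Let $y$ be a label in class $k$ with $\mathbb P(G\mid Y=y)>0$. Then $\bar p_k\le e^{-R}$. Since $h_c\ge g_c$,
$$Z_y\ge\sum_{c:\,(c,y)\in G}q_ce^{\beta\iota(c,y)}\ge\mathbb P(G\mid Y=y)\,e^{-(1-\beta)B}.$$
The centers $c$ with $y\notin L_c$ receive total $z_y$-mass at most $\bar q_k(e^{R'}/\delta)^\beta/Z_y$. Thus
$$\mathbb E\Bigl[1_G\sum_{c:\,Y\notin L_c}z_Y(c)\Bigr]\le\delta^{-\beta}e^{\beta R'+(1-\beta)B}\sum_{k:\,\bar p_k\le e^{-R}}\bar p_k\bar q_k\le\delta^{-\beta}e^{\beta[R'-R+\varepsilon(B-R)]}\le\delta .$$
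The last step is the hypothesis on $R'$. Together with (B.2), this shows that the optimum $\Lambda$ of (1) satisfies
$$\Lambda\ge\alpha\bigl(1-\sqrt{1-\alpha^{1/\varepsilon}}\bigr)-\delta .$$

*Step 3: rounding.* For the optimal assignment, let $\omega'_{xy}\le\omega_{xy}$ be the inner sum in (1). Every class contained in some $L_c$ has resolution at least $R'$. Lemma 7 and convexity give
$$\hat\alpha\ge\mathbb E\frac{\omega'_{XY}}{2-\omega'_{XY}}\ge\frac\Lambda{2-\Lambda}\ge\max\{\Lambda/2,\ 2\Lambda-1\}.$$
Now (3) follows from $1-\sqrt{1-t}\ge t/2$. Bound (4) follows from
$$\alpha^2(1-\alpha^{1/\varepsilon})\le\alpha^2\log(1/\alpha)/\varepsilon\le(1-\alpha)/\varepsilon .\qquad∎$$

## Appendix C. Properties of the cut search

### C.1 A Hardy inequality for the profiles

The square root in (4) arises because the walk controls small changes of $\log h_c$ only quadratically. Profile controls them linearly. It is modeled on the weak inverse mean curvature flow of Huisken and Ilmanen (2001). Wang et al. (2017) also grow sets by flows, to avoid the square root for well-connected clusters.

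**Lemma 8.** *If the support of $w$ is connected, then $h=\mathrm{Profile}(w,s)$ is well defined and positive, and $\sum_vp_vh(v)=1$. For every $f\ge0$ on $\mathcal V$,*
$$\sum_{(u,v)}w_{uv}f_v\Bigl(\frac{h(u)}{h(v)}-1\Bigr)_++\sum_v\frac{s_vf_v}{h(v)}\ \le\ \sum_{\{u,v\}}w_{uv}|f_u-f_v|+\sum_vp_vf_v .\tag{C.1}$$
*The first sum is over ordered pairs, and the third is over unordered pairs.*

*Proof.* Let $A_j$ and $t_j$ be the set and ratio chosen in round $j$. Let $T_j$, $b_j$ and $D_j$ be the values of $T$, $b$ and $D$ at the start of that round. Connectivity and $p(\mathcal V)=1$ make $D_1$ positive on nonempty sets, and $t_1>0$.

Take a nonempty $A\subseteq T_{j+1}^c$. Subtracting $b_j(A_j)=t_jD_j(A_j)$ from $b_j(A_j\cup A)\le t_jD_j(A_j\cup A)$ gives
$$b_{j+1}(A)=b_j(A)+t_jw(A_j,A)\le t_jD_{j+1}(A).$$
If $D_{j+1}(A)=0$, then $b_{j+1}(A)=0$, so no edge leaves $A$. This contradicts connectivity. Hence the next round is well defined, and $t_{j+1}\le t_j$. Connectivity also gives $t_{j+1}>0$.

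Summing the equalities $b_j(A_j)=t_jD_j(A_j)$ gives
$$1+\sum_{j<l}t_jw(A_j,A_l)=\sum_vp_vh(v)+\sum_{j<l}t_jw(A_j,A_l),$$
which is the claimed normalization.

Since the $t_j$ are nonincreasing, the coefficient of $f_v$ on the left of (C.1) is $a_v=b_j(\{v\})/t_j-w(\{v\},T_j)$ for $v\in A_j$. For $S\subseteq\mathcal V$, put $S_j=S\cap A_j$. Maximality of $t_j$ gives
$$a(S_j)\le p(S_j)+w(S_j,T_j^c\setminus S_j)-w(S_j,T_j).$$
Sum over $j$. An edge with both ends in $S$ contributes zero, and an edge with one end in $S$ contributes at most its weight. Thus $a(S)\le p(S)+w(S,S^c)$, which is (C.1) for $f=1_S$. Integrating over the level sets of $f$ completes the proof. ∎

### C.2 Proof of Theorem 2

By Lemma 8, $\mathbb Eh_c(Y)=1$ for every center $c$. Let $\Lambda$ be the optimum of (2).

*Step 1: the linear program bounds the gap of the output.* Fix an outcome $\sigma$ of the rounding, and write $h=h_{\sigma(Y)}(Y)$. The resulting rule satisfies
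$$\iota-1_C\rho\le1\{\sigma(X)\ne\sigma(Y)\}\,\iota_++(\iota_+-\log_+h)_++(\log h-\rho)_+ .$$
Moreover,
$$\mathbb E[he^{-\rho}]=\sum_c\mathbb P(\sigma(Y)=c)\sum_{y:\,\sigma(y)=c}p_yh_c(y)\le1 .$$
By (A.1) and Lemma 7,
$$I-\widehat{\mathrm{ITCA}}\le\Lambda+1/e .\tag{C.2}$$

*Step 2: a feasible assignment.* From now on, $C$, $\rho$, $\bar p_k$, $\bar q_k$ and $\Gamma$ refer to a rule that attains $\mathrm{ITCA}^*$. Let $m_k$ be the law of $X$ given $\phi(X)=k$. If $\bar q_k=0$, let $m_k$ be any law on $\mathcal X$. For a vertex $v$ in class $k$, put
$$\bar h_c(v)=\min\{1,\bar p_kh_c(v)\},\qquad z_v(c)=m_k(c)\,\bar h_c(v)^{1/4}/Z_v,$$
where $Z_v$ normalizes. Define
$$N=\sum_{x,y}w_{xy}\|z_x-z_y\|_1,\qquad S=\mathbb E\,\frac{z_Y(X)}{q_Xh_X(Y)},$$
$$\mathcal H=\sum_{(u,v)}w_{uv}\sum_cz_v(c)\Bigl(\frac{h_c(u)}{h_c(v)}-1\Bigr)_+ .$$
Apply (C.1) to $h_c$, with weights $w/4$ and $f_v=z_v(c)$. Summing over $c$ gives
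$$\mathcal H+4S\le N+4 .\tag{C.3}$$

Let $u,v$ lie in the same class, named so that $Z_u\ge Z_v$. Truncation moves a ratio toward one, and $t^{1/4}-1\le(t-1)/4$. Therefore
$$\|z_u-z_v\|_1=2\sum_c\bigl(z_u(c)-z_v(c)\bigr)_+\le\frac12\sum_cz_v(c)\Bigl(\frac{h_c(u)}{h_c(v)}-1\Bigr)_+ .$$
The edges between different classes have total weight $\kappa\le\mathbb E[1_{C^c}\iota_+]+10^{-3}$. Hence $N\le2\kappa+\mathcal H/2$. Combining this with (C.3) gives
$$N+4S\le4\kappa+4 .\tag{C.4}$$

*Step 3: the second term of (2).* On $C^c$, we bound $(\iota_+-\log_+h_c(Y))_+$ by $\iota_+$. On $C$, we bound it by $(\iota-\rho)_++\log(1/\bar h_c(Y))$. The relative entropy of $z_y$ with respect to $m_k$ is nonnegative, which means that
$$\sum_cz_y(c)\log\frac1{\bar h_c(y)}\le4\log\frac1{Z_y}.$$
Consequently,
$$\Lambda\le N+\Gamma+4\,\mathbb E[1_C\log(1/Z_Y)].\tag{C.5}$$

On $C$, let $k$ be the common class. The random variable averaged in $S$ then equals
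$$\xi=\frac{\bar h_X(Y)^{1/4}}{\bar q_k\,h_X(Y)\,Z_Y}\ \ge\ \frac1{Z_Y}\cdot\frac{\bar p_k}{\bar q_k}\cdot\frac1{\max\{1,\bar p_kh_X(Y)\}}.$$
Since $\log\xi\le\xi$ and $\log\bar p_k=-\rho$, it follows that on $C$,
$$\log\frac1{Z_Y}\le\xi+\log_+\frac{\bar q_k}{\bar p_k}+(\iota-\rho)_++\log_+\bigl(h_X(Y)e^{-\iota}\bigr).$$
Now $\mathbb E[1_C\,\bar q_k/\bar p_k]\le\sum_k\bar q_k=1$, and $\mathbb E[h_X(Y)e^{-\iota}]\le\sum_{x,y}q_xp_yh_x(y)=1$. By (A.1),
$$\mathbb E[1_C\log(1/Z_Y)]\le S+\mathbb E[1_C(\iota-\rho)_+]+2/e .$$

Substituting this into (C.5) and using (C.4) gives $\Lambda\le5\Gamma+4.004+8/e$. Finally, (C.2) and Lemma 6 give
$$I-\widehat{\mathrm{ITCA}}\le5(I-\mathrm{ITCA}^*)+4.004+19/e .$$
The constant is below $10.994$. The remaining slack allows the logarithms in the algorithm to be rounded to a fixed precision. ∎

## Appendix D. Properties of ordinal outcomes

*Proof of Theorem 5.* Represent the ordered features by consecutive intervals of lengths $q_x$ in $[0,1]$. Represent the labels likewise, with lengths $p_y$. Independently choose a uniform point $u_x$ or $v_y$ in each interval, and put $U=u_X$ and $V=v_Y$.

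Then $U$ and $V$ are uniform on $[0,1]$. Their joint density $f$ equals $e^{\iota(x,y)}$ on the rectangle belonging to $(x,y)$. Equality of the marginals gives $\mathbb P(U<t<V)=\mathbb P(V<t<U)$. Define
$$a(t)=\max\bigl\{\mathbb P(U<t<V),\ e^{-\max\iota}\bigr\}\in(0,1].$$

*Step 1: a pointwise bound on the information.* Let $u\le t\le v$. For $u'>t>v'$, the monotone likelihood ratio gives
$$f(u,v)f(u',v')\le f(u,v')f(u',v).$$
Integrating over such $u'$ and $v'$ yields $f(u,v)\,\mathbb P(V<t<U)\le1$. The case $v\le t\le u$ is symmetric. Thus, almost surely,
$$\iota_+\le\log(1/a(t))\qquad\text{for all }t\text{ in the closed interval between }U\text{ and }V.\tag{D.1}$$

*Step 2: a random rule.* Let $g$ be a positive bounded function, and let $\theta$ be an independent uniform variable on $[0,1]$. Cut $[0,1]$ at the points $t$ where $\theta+\int_0^tg$ is an integer. Let $\pi(y)$ be the cell containing $v_y$, and let $\phi(x)$ be the cell containing $u_x$. Predictions of empty classes are again replaced arbitrarily. This rule merges only adjacent labels.

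A cut separates $u$ from $v$ with probability at most $|\int_u^vg|$. Each $t$ lies between $U$ and $V$ with probability at most $2a(t)$. With (D.1), we get
$$\mathbb P(C^c)\le2\int_0^1ga,\qquad \mathbb E[1_{C^c}\iota_+]\le2\int_0^1ga\log\frac1a .\tag{D.2}$$

Let $J$ be the cell containing $V$, and let $M=e^{-\rho}$ be the proportion of the class of $Y$. The points $v_y$ are independent, and $g$ integrates to at most one over each cell. Therefore
$$\mathbb E[M\mid X,Y,U,V,\theta]\le p_Y+|J|,\qquad \mathbb E\bigl[|J|\,g(V)\bigr]\le1 .\tag{D.3}$$
We also use the bound $p_Ye^{\iota_+}\le1$.

*Step 3: part (a).* Take $g=\epsilon/(4a)$. By (D.1)–(D.3),
$$\mathbb P(C^c)\le\epsilon/2,\qquad \mathbb E[Me^\iota]\le1+4/\epsilon\le5/\epsilon .$$
Divide each quantity by its bound and add. For some realization of the rule the sum is at most two, so that $\mathbb P(C^c)\le\epsilon$ and $\mathbb E[Me^\iota]\le10/\epsilon$. For that realization, Jensen's inequality gives
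$$I-H(\pi(Y))=\mathbb E\log(Me^\iota)\le\log(10/\epsilon).$$

*Step 4: part (b).* The function $\psi(s)=e^s/(1+s)$ is increasing for $s\ge0$. Take $g=\frac12\psi(\log(1/a))$. Then (D.2) gives $\mathbb E[1_{C^c}\iota_+]\le1$. By (D.1) and (D.3), the variable $\xi=M\psi(\iota_+)$ has mean at most $3$.

Since $\rho=\iota_+-\log(1+\iota_+)-\log\xi$, the mean ITCA of the rule is at least
$$\mathbb E\iota_+-1-\mathbb E\log(1+\iota_+)-\mathbb E\log(1+\xi)\ \ge\ \mathbb E\iota_+-\log(1+\mathbb E\iota_+)-1-\log4 .$$
Part (b) follows because $\mathbb E\iota_+\ge I\ge0$, the function $s-\log(1+s)$ is increasing for $s\ge 0$, and $1+\log4<2.4$.

*Step 5: sharpness.* Take $n$ labels. Let $X$ be a uniformly random pair of adjacent labels, and let $Y$ be a uniformly random member of that pair. This table has a monotone likelihood ratio, and $I=\log n-O(1)$.

Any combination into $K$ classes separates at least $K-1$ of the pairs, so its accuracy is $\alpha\le1-(K-1)/(2n)$. Error at most $\epsilon$ therefore forces $H(\pi(Y))\le\log(1+2n\epsilon)$. This matches (a) for $\epsilon\ge1/n$.

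For (b), let $r_k=\mathbb P(C,\pi(Y)=k)\le\bar p_k$. Then
$$\mathrm{ITCA}\le\sum_kr_k\log\frac1{r_k}\le\alpha\log\frac K\alpha\le\alpha\log K+\frac1e .$$
For $K\le\sqrt n$, this is at most $\frac12\log n+1/e$. For $K>\sqrt n$, it is at most
$$\log K-\frac{(K-1)\log n}{4n}+\frac1e\le\log n-\log\log n+O(1).$$
Hence $\mathrm{ITCA}^*\le I-\log(1+I)+O(1)$ for these tables. ∎
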